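# A Short Convergence Proof for the Alternating Direction Method Under Pair-Wise Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Yang, Li, Xie and Yang stated that the alternating direction method (ADM) with $m$ blocks converges when each linear constraint involves only two blocks. We give a short, self-contained proof of their theorem. The setting is finite-dimensional: the functions are closed, proper and convex, the coefficient matrix of each block has full column rank, and a KKT point exists. The proof rests on one inequality, which says that the update of a single block is nonexpansive in suitable variables. We apply it once against a KKT point and once against the next iterate. The second application supplies a step that is missing from the published proof. Under the same assumptions, it also gives an $O(m/k)$ bound on the squared constraint residual at iteration $k$.

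**Keywords** Alternating direction method · Pair-wise constraints · Nonexpansive mapping · Convergence analysis

**Mathematics Subject Classification** 90C25 · 65K05 · 47H09

## 1 Introduction

The alternating direction method (ADM) goes back to Glowinski and Marrocco [7] and to Gabay and Mercier [6]. In its classical form it treats the convex problem

$$\min\ F_1(x_1)+F_2(x_2)\quad\text{s.t.}\quad A_1x_1+A_2x_2=b. \tag{1.1}$$

With $L$ the augmented Lagrangian function and $\rho>0$ its penalty parameter, one iteration is

$$\begin{cases}x_1^{k}=\arg\min_{x_1}L(x_1,x_2^{k-1},\lambda^{k-1}),\\ x_2^{k}=\arg\min_{x_2}L(x_1^{k},x_2,\lambda^{k-1}),\\ \lambda^{k}=\lambda^{k-1}+\rho(A_1x_1^{k}+A_2x_2^{k}-b).\end{cases} \tag{1.2}$$

The convergence theory of (1.2) is classical; see [1, 5]. With three or more blocks the same scheme can diverge, as Chen, He, Ye and Yuan showed [3]. One remedy is to modify the iteration, see [2, 4]. Another is to restrict the constraints.

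Wei and Ozdaglar [14] considered constraints $x_i=x_j$ on the edges of a graph and obtained an $O(1/k)$ rate for averaged iterates. Yang, Li, Xie and Yang [15] allowed arbitrary linear constraints between pairs of blocks and stated convergence of the iterates themselves. Recently Nguyen, Wei and Nghiem [10] treated trees, under rank conditions on the individual coupling matrices. They obtain convergence of the whole sequence when the KKT point is unique.

The only earlier proof of the general theorem that we know is the one in [15]. It adds up inequalities for function values, estimates the last block separately, and controls the remaining cross terms by a further lemma. It also leaves out a step. In [15, (4.63)] the constraint residual is said to tend to zero because the right-hand side of [15, (4.61)] does. But the residual was used up in bounding the cross terms, and it no longer appears on that right-hand side.

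In this paper we prove the theorem of [15] for closed proper convex functions and block matrices of full column rank, whenever a KKT point exists. We write the optimality condition of each block in the sum and difference of two vectors. Monotonicity of the subdifferential then becomes an inequality between sums of squares, of the same form for every block (Lemma 1). There are no cross terms to estimate, the last block needs no separate estimate, and function values enter only in the final lines. The missing step becomes a short induction on the block index.

Several ingredients are known. The decreasing quantity in our proof is, up to a factor, the one used in [14] and [15]. Lemma 1 is an instance of the nonexpansiveness of reflected resolvents, which underlies the analysis of splitting methods in [5, 9]. Sherson, Heusdens and Kleijn [13] use such reflections node by node, for the same constraints but a different algorithm. The closing subsequence argument is that of Opial [11]. Comparing consecutive iterates is familiar from the two-block case [1, 8]. Our contribution is the block-wise form of Lemma 1 for the sequential ADM, and the induction that it permits.

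Section 2 states the convergence theorems, first for three blocks and then for $m$ blocks. Section 3 gives a rate of convergence and two applications. All proofs are in the Appendix.

## 2 The Method and Its Convergence Under Pair-Wise Constraints

### 2.1 Notations

All spaces are finite-dimensional, with Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For a sequence $(a^k)$ we write $\Delta a^k=a^k-a^{k-1}$.

Let $m\ge2$, and let $F_i:\mathbb R^{n_i}\to\mathbb R\cup\{+\infty\}$ be closed, proper and convex for $i=1,\dots,m$. This includes all finite convex functions, as well as their restrictions to nonempty closed convex sets. The problem with pair-wise constraints is

$$\min\ \sum_{i=1}^mF_i(x_i)\quad\text{s.t.}\quad A_{ij}x_i+A_{ji}x_j=b_{ij}\quad(1\le i<j\le m). \tag{2.1}$$

The matrix $A_{ij}$ is written $A_i^{(i,j)}$ in [15]. A pair may carry any number of equations, including none.

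We stack the constraints as $Ax=\sum_iA_ix_i=b$. Thus $A_i$ consists of the blocks $A_{ij}$, $j\ne i$, together with zero blocks. The multiplier $\lambda$ has one component $\lambda_{ij}$ for each pair $i<j$, and

$$L(x,\lambda)=\sum_{i=1}^mF_i(x_i)+\langle\lambda,Ax-b\rangle+\frac\rho2\|Ax-b\|^2 .$$

A *KKT point* is a pair $(x^*,\lambda^*)$ such that

$$Ax^*=b,\qquad -A_i^T\lambda^*\in\partial F_i(x_i^*)\quad(i=1,\dots,m). \tag{2.2}$$

These are exactly the saddle points of $L$. Indeed, maximality in $\lambda$ is the first condition in (2.2), and given that condition, minimality in $x$ is the second. At any such point, $x^*$ solves (2.1).

We use only the following elementary facts about a closed proper convex function $F$; see [12].

- If $G$ is a positive definite quadratic function, then $F+G$ has a unique minimizer $x$, characterized by $-\nabla G(x)\in\partial F(x)$.
- The subdifferential is monotone: $\langle g-g',x-x'\rangle\ge0$ whenever $g\in\partial F(x)$ and $g'\in\partial F(x')$.
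- The graph of $\partial F$ is closed.

### 2.2 Three Separable Variables Case

For $m=3$, one iteration of ADM is

$$\begin{cases}x_1^k=\arg\min_{x_1}L(x_1,x_2^{k-1},x_3^{k-1},\lambda^{k-1}),\\ x_2^k=\arg\min_{x_2}L(x_1^k,x_2,x_3^{k-1},\lambda^{k-1}),\\ x_3^k=\arg\min_{x_3}L(x_1^k,x_2^k,x_3,\lambda^{k-1}),\\ \lambda^k=\lambda^{k-1}+\rho(Ax^k-b).\end{cases} \tag{2.3}$$

**Theorem 2.1** ([15, Theorem 2.1]) *Let $m=3$ and $\rho>0$. Suppose that the six matrices $A_{ij}$ have full column rank and that (2.1) has a KKT point. Then, from any starting point, the iterates (2.3) converge to a KKT point, and the objective values converge to the optimal value.*

### 2.3 General $m$-Variable Case

**Algorithm 1** (ADM for $m$ blocks) Choose $\rho>0$ and $(x^0,\lambda^0)$. For $k=1,2,\dots$:

1. For $i=1,\dots,m$ in turn, set
$$x_i^k=\arg\min_{x_i}L(x_1^k,\dots,x_{i-1}^k,x_i,x_{i+1}^{k-1},\dots,x_m^{k-1},\lambda^{k-1}).$$
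2. Set $\lambda^k=\lambda^{k-1}+\rho(Ax^k-b)$.

When every $A_i$ has full column rank, each subproblem has exactly one solution. The main theorem is the following.

**Theorem 2.2** ([15, Theorem 2.2]) *Let $\rho>0$. Suppose that every $A_i$ has full column rank and that (2.1) has a KKT point. Then, from any starting point, the sequence $(x^k,\lambda^k)$ generated by Algorithm 1 converges to a KKT point $(\hat x,\hat\lambda)$, and $\sum_iF_i(x_i^k)$ converges to the optimal value $\sum_iF_i(\hat x_i)$.*

The rank condition concerns only the stacked matrices $A_i$. The individual blocks $A_{ij}$ may have any rank.

The existence of a KKT point is taken for granted in [15]. It is not automatic, as the problem of minimizing $e^{x_1}$ subject to $x_1=x_2$ shows. Since the conclusion provides a KKT point, stating this hypothesis loses nothing.

## 3 Applications

### 3.1 Rate of Convergence

For $i<j$ put $q_{ij}^k=\rho A_{ji}x_j^k$, and define

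$$E_k=\rho^2\|Ax^k-b\|^2+\|\Delta q^k\|^2\qquad(k\ge1).$$

This quantity controls both conditions in (2.2). By (4.3) below, the distance from $-A_i^T\lambda^k$ to $\partial F_i(x_i^k)$ is at most $\|A_i\|\,\|\Delta q^k\|$.

**Theorem 3.1** *Under the assumptions of Theorem 2.2, let $(x^*,\lambda^*)$ be a KKT point, let $q^*_{ij}=\rho A_{ji}x_j^*$, and put $D^2=\|\lambda^0-\lambda^*\|^2+\|q^0-q^*\|^2$. Then $E_k$ is nonincreasing and $\sum_{k\ge1}E_k\le5mD^2$. In particular,*

$$E_k\le\frac{5mD^2}{k}\qquad\text{and}\qquad E_k=o(1/k).$$

Theorem 3.1 is not needed for Theorem 2.2. The passage from monotonicity and summability to a rate follows [4, 8].

### 3.2 Problems on Graphs

Suppose that the constraints are $x_i=x_j$ on the edges of a graph without isolated vertices, as in [14]. Each $A_i$ then contains a block $\pm I$, so it has full column rank. Hence, if a KKT point exists, the iterates converge without averaging, for every ordering of the vertices.

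In [10], the levels of a tree form a chain in which only consecutive blocks are coupled. In our notation, Theorem 1 of that paper assumes that $A_{12}$ and all $A_{i+1,i}$ have full column rank, and that a KKT point exists. Every $A_i$ then has full column rank. By Theorem 2.2, the whole sequence converges even if the KKT point is not unique.

## 4 Appendix

### 4.1 Proof of Theorem 2.1

Each $A_i$ contains a block $A_{ij}$ of full column rank, so it has full column rank itself. The statement is therefore a special case of Theorem 2.2, which is proved independently below. □

### 4.2 Lemma 1

A *run* is a sequence $(x^k,\lambda^k)_{k\ge0}$ generated by Algorithm 1. Given a run, name the two parts of each constraint by

$$p_{ij}^k=\rho(A_{ij}x_i^k-b_{ij}),\qquad q_{ij}^k=\rho A_{ji}x_j^k\qquad(i<j).$$

The multiplier update then reads $\lambda^k=\lambda^{k-1}+p^k+q^k$. We work in the variables

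$$u^k=\lambda^k-q^k,\qquad v^k=\lambda^k+q^k,\qquad z^k=(u^k,v^k).$$

For two runs, $\delta$ denotes the difference between corresponding quantities.

**Lemma 1** *For any two runs, any $k\ge1$ and any block $i$,*

$$\sum_{h<i}\|\delta v_{hi}^k\|^2+\sum_{j>i}\|2\delta u_{ij}^k-\delta u_{ij}^{k-1}\|^2\ \le\ \sum_{h<i}\|\delta u_{hi}^k\|^2+\sum_{j>i}\|\delta v_{ij}^{k-1}\|^2. \tag{4.1}$$

*Consequently,*

$$\|\delta z^k\|^2+2\|\delta u^k-\delta u^{k-1}\|^2\le\|\delta z^{k-1}\|^2. \tag{4.2}$$

*Proof* Put $\mu^k=\lambda^{k-1}+p^k+q^{k-1}=\lambda^k-\Delta q^k$. When $x_i^k$ is computed, the blocks $h<i$ have their new values and the blocks $j>i$ have their old ones. Its optimality condition is therefore

$$g_i^k:=-\sum_{h<i}A_{ih}^T\lambda_{hi}^k-\sum_{j>i}A_{ij}^T\mu_{ij}^k\ \in\ \partial F_i(x_i^k). \tag{4.3}$$

Monotonicity gives $\rho\langle\delta g_i^k,\delta x_i^k\rangle\ge0$, that is,

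$$\sum_{h<i}\langle\delta\lambda_{hi}^k,\delta q_{hi}^k\rangle+\sum_{j>i}\langle\delta\mu_{ij}^k,\delta p_{ij}^k\rangle\le0 .$$

Apply $4\langle a,c\rangle=\|a+c\|^2-\|a-c\|^2$ to each term. Since $u^k=\lambda^{k-1}+p^k$, the sums and differences are

$$\lambda^k+q^k=v^k,\quad\lambda^k-q^k=u^k,\quad\mu^k+p^k=2u^k-u^{k-1},\quad\mu^k-p^k=v^{k-1}.$$

This gives (4.1). Summing (4.1) over $i$ counts each pair once in each of the four sums, so

$$\|\delta v^k\|^2+\|2\delta u^k-\delta u^{k-1}\|^2\le\|\delta u^k\|^2+\|\delta v^{k-1}\|^2 .$$

Now (4.2) follows from $\|2a-c\|^2=2\|a\|^2-\|c\|^2+2\|a-c\|^2$. □

### 4.3 Proof of Theorem 2.2

*Step 1: compare the run with a KKT point.* By (2.2), any KKT point $(x^*,\lambda^*)$ is a constant run. Write $z^*$ for its value of $z$. Then (4.2) gives

$$\|z^k-z^*\|^2+2\|\Delta u^k\|^2\le\|z^{k-1}-z^*\|^2. \tag{4.4}$$

Hence $z^k$ is bounded and $\Delta u^k\to0$.

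*Step 2: compare the run with its shift.* The sequence $(x^{k+1},\lambda^{k+1})_{k\ge0}$ is also a run. Dropping the second sum on the left of (4.1), we get, for $k\ge1$,

$$\sum_{h<i}\|\Delta v_{hi}^{k+1}\|^2\le\sum_{h<i}\|\Delta u_{hi}^{k+1}\|^2+\sum_{j>i}\|\Delta v_{ij}^k\|^2. \tag{4.5}$$

We claim that $\Delta v_{hi}^k\to0$ for all $h<i$, by downward induction on $i$. The first sum on the right tends to zero by Step 1. The second is empty for $i=m$, and for smaller $i$ it tends to zero by the claim for the indices $j>i$. This proves the claim. Thus $\Delta z^k\to0$, and so $\Delta\lambda^k\to0$ and $\Delta q^k\to0$.

*Step 3: pass to the limit.* By Step 1, the sequences $\lambda^k$, $q^k$ and $p^k=\Delta\lambda^k-q^k$ are bounded. Apart from zero blocks, the vector $\rho A_ix_i^k$ consists of the $q_{hi}^k$ and the $p_{ij}^k+\rho b_{ij}$. By the rank assumption, $x^k$ is therefore a fixed affine function of $(p^k,q^k)$. So $(x^k,\lambda^k)$ is bounded and has a cluster point $(\hat x,\hat\lambda)$. By Step 2 and (4.3),

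$$\rho(Ax^k-b)=\Delta\lambda^k\to0,\qquad g_i^k+A_i^T\lambda^k=\sum_{j>i}A_{ij}^T\Delta q_{ij}^k\to0 .$$

Since $\partial F_i$ has a closed graph, $(\hat x,\hat\lambda)$ is a KKT point.

Use this point in (4.4), and write $\hat p,\hat q,\hat z$ for its values of $p,q,z$. The sequence $\|z^k-\hat z\|$ is nonincreasing and has a subsequence tending to zero, so it tends to zero. Hence $\lambda^k\to\hat\lambda$, $q^k\to\hat q$ and $p^k\to-\hat q=\hat p$. It follows that $x^k\to\hat x$.

Finally, $g_i^k$ is bounded and $F_i(x_i^k)\le F_i(\hat x_i)+\langle g_i^k,x_i^k-\hat x_i\rangle$. Together with lower semicontinuity, this gives $F_i(x_i^k)\to F_i(\hat x_i)$ for every $i$. □

### 4.4 Proof of Theorem 3.1

We have $\|\Delta z^k\|^2=2E_k$ and $\|z^0-z^*\|^2=2D^2$. Applying (4.2) to the run and its shift shows that $E_k$ is nonincreasing. From (4.4),

$$\sum_{k\ge1}\|\Delta u^k\|^2\le D^2,\qquad\|\Delta v^1\|^2\le\big(\|z^1-z^*\|+\|z^0-z^*\|\big)^2\le8D^2 .$$

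Put $W_k=\sum_{i<j}(j-1)\|\Delta v_{ij}^k\|^2$. Multiply (4.5) by $i-1$ and sum over $i$. Since $i-1\le(j-1)-1$ for $i<j$, we obtain

$$W_{k+1}\le(m-1)\|\Delta u^{k+1}\|^2+W_k-\|\Delta v^k\|^2 .$$

Summing over $k$ gives

$$\sum_{k\ge1}\|\Delta v^k\|^2\le W_1+(m-1)D^2\le9(m-1)D^2 .$$

Therefore $\sum_{k\ge1}E_k\le\frac12(9m-8)D^2\le5mD^2$. Since $E_k$ is nonincreasing, $kE_k\le5mD^2$ and $\frac k2E_k\le\sum_{l\ge k/2}E_l\to0$. □

## References

1. Boyd, S., Parikh, N., Chu, E., Peleato, B., Eckstein, J.: Distributed optimization and statistical learning via the alternating direction method of multipliers. Found. Trends Mach. Learn. **3**(1), 1–122 (2011)
2. Campoy, R., Lindstrom, S.B., López-Pastor, C.: A unified family of multiblock ADMM schemes by means of graph splitting. arXiv:2610.36278 (2026)
3. Chen, C., He, B., Ye, Y., Yuan, X.: The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. Math. Program. **155**, 57–79 (2016)
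4. Deng, W., Lai, M.-J., Peng, Z., Yin, W.: Parallel multi-block ADMM with $o(1/k)$ convergence. arXiv:1312.3040 (2013)
5. Eckstein, J., Bertsekas, D.P.: On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. Math. Program. **55**, 293–318 (1992)
6. Gabay, D., Mercier, B.: A dual algorithm for the solution of nonlinear variational problems via finite element approximation. Comput. Math. Appl. **2**, 17–40 (1976)
7. Glowinski, R., Marrocco, A.: Sur l'approximation, par éléments finis d'ordre un, et la résolution, par pénalisation-dualité, d'une classe de problèmes de Dirichlet non linéaires. RAIRO Anal. Numér. **9**(R2), 41–76 (1975)
8. He, B., Yuan, X.: On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers. Numer. Math. **130**, 567–577 (2015)
9. Lions, P.-L., Mercier, B.: Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. **16**, 964–979 (1979)
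10. Nguyen, B., Wei, S., Nghiem, T.X.: Communication-efficient ADMM over hierarchical networks. arXiv:2609.09361 (2026)
11. Opial, Z.: Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull. Amer. Math. Soc. **73**, 591–597 (1967)
12. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
13. Sherson, T., Heusdens, R., Kleijn, W.B.: Derivation and analysis of the primal-dual method of multipliers based on monotone operator theory. arXiv:1706.02654 (2017)
14. Wei, E., Ozdaglar, A.: Distributed alternating direction method of multipliers. In: Proc. 51st IEEE Conference on Decision and Control, pp. 5445–5450 (2012)
15. Yang, J., Li, Y., Xie, X., Yang, Z.: Alternating direction method for separable variables under pair-wise constraints. Commun. Math. Stat. **5**, 59–82 (2017)
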